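# A Short Proof of the Logarithmic Bound for the SL(K) Policy under Bounded Rewards with Square-Summable Drift

Claude

*Autonomous unpublished manuscript*

**Abstract**

The SL(K) policy lets a secondary user in a cognitive radio network learn the channel with the $K$-th largest mean reward. Chen *et al.* stated that it plays each wrong channel only logarithmically often when the means approach their limits at rate $(a\ln t+b)/t$. We give a short, self-contained proof for rewards in $[0,1]$ whose conditional means differ from their limits by at most a fixed square-summable sequence, a class that includes this rate. If the sum of squares is $D$, a channel whose limiting mean is at distance $\Delta>0$ from the $K$-th largest is played at most $8\ln T/\Delta^2+1+2e^{6D}$ times in expectation, for every horizon $T$. The proof has one counting step and one exponential moment estimate, and it needs no case distinction or crossing times. We also show that the logarithmic bound fails for $K\ge2$ with unbounded Rayleigh-fading rewards.

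**Keywords:** *Cognitive radio, multi-armed bandit, SL(K) policy, non-stationary rewards, confidence intervals.*

## 1. Introduction

In a cognitive radio network (CRN), secondary users (SUs) must learn the quality of the channels while using them. If the SUs are ranked in advance, they can avoid one another without communicating: the SU of rank $K$ looks for the $K$-th best channel. When real-time and best-effort applications share the spectrum, the exploration done by the first group disturbs the rewards of the second, which therefore faces a non-stationary bandit problem.

Auer *et al.* [1] proved a logarithmic bound for the UCB1 policy. Gai *et al.* [2] generalized UCB1 to SL(K) and analyzed it for i.i.d. rewards. Their proof treats the arms above and below the target separately, splits each case into three events, and sums over pairs of sample counts. Kocsis *et al.* [3] and Shah *et al.* [4] studied drifting rewards for $K=1$, taking concentration of the sample means as a hypothesis. Chen *et al.* [5] stated the bound for every $K$ under a drift of the form $(a\ln t+b)/t$. Their argument follows the case analysis of [2], locates the crossings of the mean curves with the Lambert $W$ function, and uses approximate equalities in its tail estimates (Eqs. (15) and (16) there). We know of no other proof of their theorem.

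In this paper, we prove that theorem from two observations, for rewards in $[0,1]$ and any square-summable drift. First, when all confidence intervals are correct, *the interval of the played arm contains the $K$-th largest mean*. This removes the case analysis. Second, *one use of the AM–GM inequality absorbs the drift into Hoeffding's lemma*. We can then compare each sample mean directly with its limit, so the crossings play no role. Hoeffding's lemma is the only cited result that the proof uses, and the proof is shorter than the one in [2] for the stationary case alone.

Several ingredients are not new. Arguing deterministically on the event that all intervals are correct is standard; see Slivkins [6], Lattimore *et al.* [7] and Krishnamurthy [8]. The counting in our first step merges the pigeonhole arguments behind the two cases of [2]. Bracketing an order statistic by interval endpoints is familiar from selection under uncertainty [9]. The exponential moment method goes back to Hoeffding [10], and Garivier *et al.* [11] use it with a random number of samples in non-stationary bandits. Our contribution is the short argument obtained by combining these tools with the two observations above.

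Section 2 sets up the model and the policy. Section 3 states the theorem and derives the regret bound. Section 4 shows that boundedness cannot simply be dropped, and Section 5 concludes. The Appendix contains the whole proof of the theorem.

## 2. System Model and Problem Formulation

There are $C$ channels, also called arms. Let $\mathcal F_t$ be the history up to the end of slot $t$, with any random tie-breaking included in $\mathcal F_0$. In slot $t$, an SU chooses an arm $A(t)$ on the basis of $\mathcal F_{t-1}$. Arm $j$ has an $\mathcal F_t$-measurable reward $X_j(t)\in[0,1]$, which the SU observes if $A(t)=j$. Write $\theta_j(t)=\mathrm E[X_j(t)\mid\mathcal F_{t-1}]$. For rewards that are independent over time, this is the ordinary mean.

We assume that there are constants $\theta_1,\dots,\theta_C$ and a deterministic sequence $d(t)$ such that

$$|\theta_j(t)-\theta_j|\le d(t)\quad\text{for all } j,t,\qquad D=\sum_{t\ge1}d(t)^2<\infty. \tag{1}$$

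Let $\mu_K$ be the $K$-th largest of $\theta_1,\dots,\theta_C$, counted with multiplicity, and put $\Delta_{K,i}=|\theta_i-\mu_K|$. When only one arm has limiting mean $\mu_K$, we call it $\mathrm A_K$.

Let $n_j(t)$ be the number of plays of arm $j$ in the first $t$ slots, and let $\hat\theta_j(t)$ be the average reward observed in those plays. In slot $t>C$, the confidence interval of arm $j$ has endpoints

$$L_j=\hat\theta_j(t-1)-\sqrt{\frac{2\ln t}{n_j(t-1)}},\qquad U_j=\hat\theta_j(t-1)+\sqrt{\frac{2\ln t}{n_j(t-1)}}. \tag{2}$$

**Algorithm 1: the SL(K) policy [2], for $1\le K\le C$**

> In slots $1,\dots,C$, play every arm once.
>
> In each slot $t>C$, form a set $\mathrm O_K$ of $K$ arms with the largest $U_j$, and play an arm of $\mathrm O_K$ with the smallest $L_j$. Ties may be broken by any rule.

## 3. The SL(K) Policy with Heterogeneous Applications

### 3.1. CRN with Real-time Applications

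Real-time SUs sense first and see i.i.d. rewards, so (1) holds with $D=0$. Theorem 1 below then bounds the expected number of plays of a wrong arm $i$ by $8\ln T/\Delta_{K,i}^2+3$. This recovers the bound of [2], where the additive constant is $1+2\pi^2/3$.

### 3.2. CRN with Best-effort Applications

For best-effort SUs, the hypothesis of [5, Theorem 1] is that the means have the form

$$\theta_j(t)=\theta_j+\frac{a_j\ln t+b_j}{t}, \tag{3}$$

with constants $a_j,b_j$. This implies (1) with $d(t)=\max_j(|a_j|\ln t+|b_j|)/t$.

One may instead read the right side of (3) as the average of $\theta_j(1),\dots,\theta_j(t)$. Then $\theta_j(t)-\theta_j=a_j\ln\frac{t}{t-1}$ for $t\ge2$, and (1) holds again. Under either reading it suffices that (3) holds from some fixed slot on, since each earlier slot adds at most $1$ to $D$. As in the theorem of [5], the form of the drift is a hypothesis. We do not derive it from the behavior of the real-time SUs.

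**Theorem 1:** Suppose that the rewards lie in $[0,1]$ and satisfy (1). Under SL(K), for every arm $i$ with $\Delta_{K,i}>0$ and every $T\ge1$,

$$\mathrm E[n_i(T)]\le\frac{8\ln T}{\Delta_{K,i}^2}+1+2e^{6D}. \tag{4}$$

**Proof:** The proof is given in the Appendix.

The bound in [5] is $8\ln T/\min_{j\ne i}|\theta_i-\theta_j|^2$ plus a constant, for $i\ne\mathrm A_K$ and for $T$ beyond the crossing times of the curves (3). After the last crossing, the curves are ordered as their limits are, so the target arm is the same as ours. Since $\min_{j\ne i}|\theta_i-\theta_j|\le\Delta_{K,i}$, inequality (4) implies that bound, with the same coefficient $8$ and no restriction on $T$. If $\Delta_{K,i}=0$, the bound in [5] is vacuous.

Now suppose that there are $N\le C$ SUs and that SU $k$ runs SL($k$). Each SU observes the reward of the arm it chooses, but collects it only if no other SU chooses that arm. Let $S(t)$ be the total reward collected in slot $t$.

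**Corollary 1:** Suppose that the rewards lie in $[0,1]$ and satisfy (1), and that each of $\mu_1,\dots,\mu_N$ is attained by exactly one arm. Then the regret against keeping each SU $k$ on $\mathrm A_k$ is logarithmic:

$$\mathrm E\sum_{t=1}^T\Big(\sum_{k=1}^N X_{\mathrm A_k}(t)-S(t)\Big)\le 2\sum_{k=1}^N\sum_{i\ne \mathrm A_k}\Big(\frac{8\ln T}{\Delta_{k,i}^2}+1+2e^{6D}\Big). \tag{5}$$

**Proof:** The reward $X_{\mathrm A_k}(t)\le1$ is collected unless SU $k$ is elsewhere or another SU is on $\mathrm A_k$. Each play of a wrong arm therefore loses at most two of these rewards: that of the SU's own arm and that of the arm it visits. Apply Theorem 1 to each SU. ∎

The benchmark in (5) receives the same drifting rewards as the SUs. The benchmark $T\sum_k\mu_k$ differs from it by the accumulated drift. That difference is $O(\ln T)$ under the time-average reading of (3), but can have order $\ln^2T$ under the slot-by-slot reading.

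## 4. An Example with Unbounded Rewards

The normalization $X_j(t)\in[0,1]$ is explicit in [2]. In [5], it is implicit in the use of the Chernoff–Hoeffding bound, although the channel model there has exponentially distributed SNR. The next result shows that the theorem does not extend to those unbounded rewards, even without drift.

**Proposition 1:** Let $2\le K\le C$ and $X_j(t)=W_j(t)\gamma_j(t)$, where $W_j(t)$ is Bernoulli with mean $\beta_j>0$, $\gamma_j(t)$ is exponential with mean $\sigma_j>0$, and all these variables are independent. Suppose that the means $\beta_j\sigma_j$ are distinct. Then, under SL(K),

$$\sum_{i\ne \mathrm A_K}\mathrm E[n_i(T)]\ge T^{1-o(1)}.$$

**Proof:** Put $k=\mathrm A_K$, and draw in advance the i.i.d. sequence of rewards that each arm gives at its successive plays. By the strong law of large numbers, there is an $m>0$ such that, with probability at least $1/2$, no running average of any arm $j\ne k$ ever exceeds $m$. Independently, the first reward of arm $k$ exceeds $m+\sqrt{2\ln T}$ with probability

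$$\beta_k\exp\big(-(m+\sqrt{2\ln T})/\sigma_k\big)=T^{-o(1)}.$$

Suppose that both events occur. In any slot $C<t\le T$ before which arm $k$ has been played just once, $L_k>m\ge L_j$ for all $j\ne k$. Since $\mathrm O_K$ has at least two members, arm $k$ is not chosen. By induction, the other arms receive $T-1$ of the first $T$ plays. ∎

## 5. Conclusion

For rewards in $[0,1]$ with square-summable drift, the logarithmic bound for SL(K) follows from two facts. The played interval contains the target mean whenever all intervals are correct, and the expected number of slots with an incorrect interval is finite. The drift affects only the additive constant in (4). That constant is exponential in $D$, and we have not tried to optimize it.

## Appendix

**Proof of Theorem 1:**

Call a slot $t>C$ *good* if $\theta_j\in[L_j,U_j]$ for every arm $j$, and *bad* otherwise. Let $B$ be the total number of bad slots.

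*Step 1: plays in good slots.* Suppose that arm $i$ is played in a good slot $t\le T$.

- The $K$ arms in $\mathrm O_K$ satisfy $\theta_j\ge L_j\ge L_i$, so $\mu_K\ge L_i$.
- Arm $i$ and the $C-K$ arms outside $\mathrm O_K$ satisfy $\theta_j\le U_j\le U_i$, so $\mu_K\le U_i$.

Thus $[L_i,U_i]$ contains both $\mu_K$ and $\theta_i$. Its length is therefore at least $\Delta_{K,i}$, and (2) gives $n_i(t-1)\le 8\ln T/\Delta_{K,i}^2$. At each play of arm $i$ after the first, $n_i(t-1)$ is a different positive integer. Hence

$$n_i(T)\le 1+\frac{8\ln T}{\Delta_{K,i}^2}+B. \tag{6}$$

*Step 2: the number of bad slots.* Hoeffding's lemma [10] states that $\mathrm E\,e^{\lambda(X-\mathrm EX)}\le e^{\lambda^2/8}$ for every random variable $X\in[0,1]$ and every real $\lambda$. Fix an arm $j$. Applying the lemma conditionally, and using (1) and the AM–GM inequality $|\lambda|d\le\lambda^2/24+6d^2$, we get

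$$\mathrm E\big[e^{\lambda(X_j(s)-\theta_j)}\mid\mathcal F_{s-1}\big]\le e^{\lambda^2/8+|\lambda|d(s)}\le e^{\lambda^2/6+6d(s)^2}. \tag{7}$$

Put

$$Z(t)=\sum_{s\le t:\ A(s)=j}\big(X_j(s)-\theta_j\big),\qquad Y_\lambda(t)=\exp\big(\lambda Z(t)-\lambda^2n_j(t)/6\big).$$

In slot $s$, the variable $Y_\lambda$ is multiplied by $e^{\lambda(X_j(s)-\theta_j)-\lambda^2/6}$ if $A(s)=j$, and is unchanged otherwise. Since $A(s)$ is determined by $\mathcal F_{s-1}$, (7) gives $\mathrm E\,Y_\lambda(s)\le e^{6d(s)^2}\,\mathrm E\,Y_\lambda(s-1)$. As $Y_\lambda(0)=1$, we have $\mathrm E\,Y_\lambda(t)\le e^{6D}$ for all $t$.

If $\theta_j\notin[L_j,U_j]$ in slot $t$, then for some $1\le n<t$ and some choice of sign,

$$n_j(t-1)=n\quad\text{and}\quad \pm Z(t-1)>\sqrt{2n\ln t}. \tag{8}$$

Fix $n$ and the sign, and take $\lambda=\pm3\sqrt{2\ln t/n}$. On the event (8), $Y_\lambda(t-1)>e^{6\ln t-3\ln t}=t^3$. By Markov's inequality, (8) has probability at most $e^{6D}t^{-3}$. There are fewer than $2Ct$ choices of $j$, $n$ and the sign, so

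$$\mathrm E[B]\le 2Ce^{6D}\sum_{t>C}t^{-2}\le 2e^{6D}.$$

Taking expectations in (6) gives (4). ∎
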